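\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\mul}{mul}
\DeclareMathOperator{\rank}{rank}

\title{Differential Privacy on Trajectory Manifolds:\\ Four Growth Regimes for Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify linear dynamical systems by how the error of a private release of their trajectories grows with the horizon $T$. A system may have private inputs, and it may switch among finitely many modes according to a public schedule known in advance. Adjacency is the affine-manifold adjacency of Ren, Wang, Yuan and Shi. Error is the root-mean-square error of an entry, in the worst case over entries, trajectories and schedules. For every such system and fixed $\epsilon>0$, $0<\delta<1$, the least error among all $(\epsilon,\delta)$-differentially private mechanisms is $\Theta(1)$, $\Theta(\log T)$, $\Theta(\sqrt T)$ or $\Omega(T)$. For $\delta=0$ the corresponding rates are $\Theta(1)$, $\Theta(\log^{3/2}T)$, $\Theta(T)$ and $\Omega(T)$. Structured Gaussian and Laplace noise attain the first three rates, and the regime is decidable for rational systems. In the fourth regime every upper growth exponent in $[1,\infty]$ occurs. As applications, we show that a controllable, observable, disturbance-free plant with nonsingular state matrix $A$ admits private cloud-based regulation with horizon-independent error if and only if a power of $A$ is the identity, and we find the regime of consensus networks with private inputs and transfers.
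\end{abstract}

\section{Introduction}
Networked control systems transmit measurements for as long as they run, and these measurements expose the people and processes behind them. Differential privacy \cite{DMNS} limits the exposure by making the outputs produced by adjacent data hard to tell apart. The price is a loss of accuracy. For a dynamical system, the decisive question is how this loss accumulates over time.

An adversary who knows the model also knows that the trajectory lies on an affine manifold. Ren, Wang, Yuan and Shi \cite{RWYS} introduced an adjacency relation adapted to such manifolds and characterized the Gaussian and Laplace mechanisms that are private under it. In their consensus algorithm, one random offset per node protects a trajectory of any length. This raises two questions.
\begin{itemize}
\item Which systems can be protected over arbitrarily long horizons with bounded error?
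\item For the other systems, which growth rates are possible, and can a nonlinear or data-dependent mechanism improve on structured noise?
\end{itemize}
This paper studies both questions under the adjacency of \cite{RWYS}, for the release of the whole trajectory of a linear system with private inputs and finitely many publicly scheduled modes. The main contributions are as follows.
\begin{itemize}
\item[(i)] Every such system has one of four types. For $\delta>0$, the optimal worst-case error over all mechanisms is respectively $\Theta(1)$, $\Theta(\log T)$, $\Theta(\sqrt T)$ or $\Omega(T)$. Thus no system has a rate such as $\log\log T$, $\log^2T$, $T^{1/3}$ or $T^{3/4}$. The same types govern $\delta=0$. The reason is a rigidity phenomenon: sublinear error forces the adjacent directions, over all horizons, to be recognized by one finite automaton.
\item[(ii)] For the first three types, this automaton yields structured noise that is optimal up to a constant factor. For rational matrices the type is computable. For the fourth type we obtain the exact order when there are no private inputs, and only a lower bound otherwise. The fourth type is the typical one, since a nonzero eigenvalue off the unit circle already forces exponential error.
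\item[(iii)] For the cloud-based control problem of \cite{RWYS} with a controllable plant, we determine the optimal regulation error over all encoders and controllers up to a constant factor. The result shows that the calibration in \cite[Theorem 3]{RWYS} does not in general suffice for the adjacency defined in that paper. We also classify consensus networks with private inputs and transfers.
\end{itemize}

\noindent{\bf Related Work}. Private filtering and control under other adjacency relations are studied in \cite{LP,WHMD}. In particular, \cite{WHMD} propagates noise through the dynamics and bounds the growth of its cost with the horizon. Adjacency under public constraints also appears in \cite{HMD,CA}. The reduction of arbitrary mechanisms to additive ones, and the link between error and matrix factorization, come from \cite{BDKT,ENU}. The logarithmic rates are those of continual counting. There the upper bounds come from the binary tree mechanism \cite{DNPR,CSS}, the lower bound for $\delta>0$ is in \cite{ENU}, and tight bounds for $\delta=0$ are in \cite{BDL,HL}. We include short proofs of the versions we need and claim no novelty for them. What is new is the classification: every linear system reduces to one of these few cases.

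The classification uses the circuit imbalance measure \cite{ENV} and a column bound for it \cite{DEPRS}. It adapts the solution of the Burnside problem for matrix semigroups \cite{MZ,MS} to linear relations. It also uses Simon's factorization forests \cite{Simon} and variants of the ambiguity criteria of Weber and Seidl \cite{WS}.

\medskip
\noindent{\bf Paper Organization}. Section~\ref{sec:prob} defines the problem and Section~\ref{sec:main} states the classification. Section~\ref{sec:design} constructs the mechanisms. Sections~\ref{sec:control} and~\ref{sec:cons} treat control and consensus, and Section~\ref{sec:conc} concludes. The proofs are in the Appendices.

\medskip
\noindent{\bf Notation}. We write $z_P$ for the restriction of a vector $z$ to a set $P$ of coordinates, $\mathbf e_i$ for a unit vector, and $\|\Lambda\|_{2\to\infty}$ for the largest Euclidean norm of a row of $\Lambda$. A dyadic interval is a set $\{j2^h,\dots,(j+1)2^h-1\}$. Throughout, $\epsilon,\mu>0$ and $0\le\delta<1$. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the system and on $(\epsilon,\delta)$, but not on $T$, $\mu$ or the schedule.

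\section{Problem Definition}\label{sec:prob}
\subsection{Differential Privacy over Affine Manifolds}
Let $\mathcal C$ be a translate of a nonzero subspace $W\subseteq\R^N$. A set $F$ of coordinates is \emph{free} if $z\mapsto z_F$ is a bijection from $W$ onto $\R^F$. The following restates \cite[Definitions 4 and 5]{RWYS}.

\begin{definition}\label{def:dp}
Points $z,z'\in\mathcal C$ are \emph{$\mu$-adjacent} if they agree on some free set except possibly in one coordinate, where they differ by at most $\mu$. A mechanism (Markov kernel) $\mathscr M$ is \emph{$(\epsilon,\delta)$-differentially private over $\mathcal C$} if
\[
\PP(\mathscr M(z)\in S)\le e^\epsilon\,\PP(\mathscr M(z')\in S)+\delta
\]
for all $\mu$-adjacent $z,z'$ and all measurable $S$.
\end{definition}

A nonzero vector of $W$ is \emph{elementary} if its support is minimal under inclusion. Equivalently, it spans the space of vectors in $W$ that vanish wherever it does. Let $\cG(W)$ be the finite set of elementary vectors whose smallest nonzero entry has modulus one. The \emph{circuit imbalance} of $W$ is $\kappa(W)=\max_{g\in\cG(W)}\|g\|_\infty\ge1$.

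\begin{lemma}\label{lem:adj}
Points $z,z'\in\mathcal C$ are $\mu$-adjacent if and only if $z-z'=\theta g$ with $g\in\cG(W)$ and $|\theta|\le\mu$.
\end{lemma}
An adversary who knows the entries on which $g$ vanishes is left with one unknown number. The definition asks that every remaining entry be hidden from this adversary at resolution $\mu$.

\subsection{Growth with the Horizon: A Motivating Example}
\noindent{\bf Example 1.} Consider four systems on $0\le t<T$, with $x$ and $w$ private.
\begin{itemize}
\item[(i)] For $x(t+1)=x(t)$, adjacent trajectories differ by a constant. One random offset hides the difference.
\item[(ii)] For $x(t+1)=x(t)+w(t)$, two opposite input pulses shift the state on an arbitrary time interval. The noise must hide all intervals.
\item[(iii)] For $x(t+1)=x(t)+(\mathbf e_1-\mathbf e_2)w(t)$ in $\R^2$, an extra unit may move between two reservoirs at every step. Each of its $2^T$ itineraries is elementary.
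\item[(iv)] For $x_1(t+1)=x_1(t)+x_2(t)$, $x_2(t+1)=x_2(t)$, the trajectory $x(t)=(t,1)$ is elementary. Adjacent trajectories can be $\mu(T-1)$ apart.
\end{itemize}
For $\delta>0$ the optimal errors will turn out to have orders $1$, $\log T$, $\sqrt T$ and $T$. \hfill$\square$

\subsection{Differential Privacy over Trajectory Manifolds}
Let $\mathbb M$ be a finite set of modes, and consider
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t)+E_{\sigma(t)}w(t),\qquad x(t)\in\R^n,\quad w(t)\in\R^m,
\end{equation}
with arbitrary real matrices, $n\ge1$ and $m\ge0$. The input $u$ is public. The schedule $\sigma\in\mathbb M^T$ is public and known in advance. A time-invariant system has one mode.

The private data are the blocks $z(t)=(x(t),w(t))\in\R^d$ for $0\le t<T$, where $d=n+m$. Put $M_a=[A_a\ \,E_a]$. The data lie on a public translate of
\[
W_\sigma=\{z\in\R^{dT}:\ x(t+1)=M_{\sigma(t)}z(t)\ \text{ for }0\le t\le T-2\}.
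\]
The translation plays no role, so we take the manifold to be $W_\sigma$. Define
\[
\cE(\sigma)=\inf_{\mathscr M}\ \sup_{z\in W_\sigma}\ \max_{j}\ \big(\EE(\mathscr M_j(z)-z_j)^2\big)^{1/2},\qquad
\cE_T=\max_{\sigma\in\mathbb M^T}\cE(\sigma),\qquad
\kappa_T=\max_{\sigma\in\mathbb M^T}\kappa(W_\sigma).
\]
The infimum is over all $(\epsilon,\delta)$-differentially private mechanisms over $W_\sigma$ with values in $\R^{dT}$. They may be biased, nonlinear or noncausal. Our objective is to determine the growth of $\cE_T$.

\section{Growth Regimes on Trajectory Manifolds}\label{sec:main}
\subsection{The Four Types}
A \emph{linear relation} on $\R^n$ is a subspace of $\R^n\times\R^n$. Relations are multiplied from left to right:
\[
\rho\tau=\{(x,x''):\ (x,x')\in\rho\text{ and }(x',x'')\in\tau\text{ for some }x'\}.
\]
For a mode $a$ and a set $P\subseteq\{1,\dots,d\}$, let
\[
\rho_{a,P}=\{(x,M_az):\ z=(x,w)\in\R^d,\ z_P=0\}.
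\]
This relation describes one step of a perturbation that is invisible on the entries in $P$. Let $\cS$ be the monoid generated by the relations $\rho_{a,P}$.

\begin{theorem}\label{thm:rigid}
\begin{itemize}
\item[(i)] If $\cS$ is infinite, then $\kappa_T=\Omega(T)$, and this bound holds along one periodic schedule.
\item[(ii)] If $\cS$ is finite, then one finite set $\mathcal A\subset\R^d$ contains all blocks of all $g\in\cG(W_\sigma)$, for all horizons and schedules. The words $(\sigma(0),g(0))\cdots(\sigma(T-1),g(T-1))$ with $g\in\cG(W_\sigma)$ form a regular language over $\mathbb M\times\mathcal A$.
\end{itemize}
\end{theorem}

In case (ii), fix a finite automaton for this language in which every state lies on an accepting path. Let $Q$ be its set of states. Write $q\xrightarrow{v|g}q'$ if some path from $q$ to $q'$ carries the mode word $v$ and the block word $g$. We call $g$ the \emph{output} of the path. Consider two patterns:
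\begin{align}
&q\xrightarrow{v|g}q,\qquad q\xrightarrow{v|g'}q,&&g\ne g';\label{eq:P1}\\
&q\xrightarrow{v|g}q,\qquad q\xrightarrow{v|g''}q',\qquad q'\xrightarrow{v|g'}q',&&g\ne g'.\label{eq:P2}
\end{align}
Pattern \eqref{eq:P1} lets a perturbation choose between two behaviors repeatedly. Pattern \eqref{eq:P2} lets it change behavior once, at a time of its choice.

\begin{definition}
The system has \emph{type IV} if $\cS$ is infinite. Otherwise it has \emph{type III} if \eqref{eq:P1} occurs, \emph{type II} if \eqref{eq:P2} occurs but \eqref{eq:P1} does not, and \emph{type I} if neither occurs.
\end{definition}

\subsection{Gaussian and Laplace Mechanisms}
\begin{theorem}\label{thm:gauss}
Let $0<\delta<1$. For a system \eqref{eq:sys} of type I, II, III or IV, the ratio $\cE_T/\mu$ is respectively
\[
\Theta(1),\qquad \Theta(\log T),\qquad \Theta(\sqrt T),\qquad \Omega(T).
\]
The first three rates are attained by adding data-independent Gaussian noise.
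\end{theorem}

\begin{theorem}\label{thm:lap}
Let $\delta=0$. For a system \eqref{eq:sys} of type I, II, III or IV, the ratio $\cE_T/\mu$ is respectively
\[
\Theta(1),\qquad \Theta(\log^{3/2}T),\qquad \Theta(T),\qquad \Omega(T).
\]
The first three rates are attained by adding a linear image of independent Laplace variables.
\end{theorem}

Theorem~\ref{thm:gauss} shows that the type does not depend on the choice of automaton. The next result describes type IV further.

\begin{proposition}\label{prop:IV}
\begin{itemize}
\item[(i)] If $m=0$, then $\cE_T=\Theta(\mu\kappa_T)$, and this is attained by noise that lies in $W_\sigma$.
\item[(ii)] If some $A_a$ has an eigenvalue $\lambda\neq0$, then $\kappa_T$ and $\cE_T/\mu$ are $\Omega(\max\{|\lambda|,|\lambda|^{-1}\}^T)$.
\item[(iii)] Let $m=0$, and let the only mode be the planar rotation by $\pi\xi/2$ with $\xi$ irrational. Then
\[
\cE_T=\Theta\Big(\mu\big/\min_{1\le k<T}\operatorname{dist}(k\xi,\mathbb Z)\Big).
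\]
As $\xi$ varies, $\limsup_{T}\log\cE_T/\log T$ takes every value in $[1,\infty]$.
\end{itemize}
\end{proposition}
Types I, II and III all occur (Section~\ref{sec:cons}). Hence, for $\delta>0$, the set of possible values of $\limsup_T\log\cE_T/\log T$ is exactly $\{0,\tfrac12\}\cup[1,\infty]$.

\section{Structured Mechanism Design}\label{sec:design}
Suppose that every $g\in\cG(W_\sigma)$ can be written as $g=\Lambda h$ with $\|h\|_2\le\Delta_2$ and $\|h\|_1\le\Delta_1$. For $\delta>0$, let $s_{\epsilon,\delta}$ be the standard deviation at which Gaussian noise makes a unit shift $(\epsilon,\delta)$-indistinguishable \cite{BW}. We release $z+\gamma$, where
\begin{equation}\label{eq:noise}
\gamma=\mu\Delta_2s_{\epsilon,\delta}\,\Lambda\eta\quad(\delta>0),\qquad\qquad
\gamma=(\mu\Delta_1/\epsilon)\,\Lambda\eta\quad(\delta=0),
\end{equation}
and $\eta$ has independent standard Gaussian or standard Laplace entries, respectively. By Lemma~\ref{lem:adj}, passing to an adjacent point amounts to shifting $\eta$ by a vector of $2$-norm at most $1/s_{\epsilon,\delta}$, or of $1$-norm at most $\epsilon$. The release is therefore private. Its error is $O(\mu\Delta_2\|\Lambda\|_{2\to\infty})$ or $O(\mu\Delta_1\|\Lambda\|_{2\to\infty})$. The noise can be drawn beforehand and added in real time.

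For type I we need one more tool. For a mode word $v$, let
\[
R(v)=\{(q,q'):\ q\xrightarrow{v|g}q'\text{ for some }g\}.
\]
The map $R$ is a morphism into the finite semigroup of binary relations on $Q$. A \emph{factorization tree} of a word has its letters as leaves, and each inner node is the concatenation of its two or more children. If a node has more than two children, all of them must have the same idempotent image under $R$. Simon's theorem \cite{Simon} states that, for any morphism into a finite semigroup, every nonempty word has a factorization tree whose height is bounded independently of the word.

\medskip
\noindent{\bf Algorithm 1 (Structured Noise Design).}\\
{\bf Input:} a system of type I, II or III, a schedule $\sigma$, and $(\epsilon,\delta,\mu)$.
\begin{enumerate}
\item Start with $\Lambda=I_{dT}$. For type III, add nothing.
\item For type II, consider each dyadic interval $I\subseteq\{0,\dots,T-1\}$ and each pair $q,q'$ in one strongly connected component of the automaton. If $q\xrightarrow{\sigma_I|g}q'$, append $g$ as a column, extended by zero outside $I$.
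\item For type I, take a factorization tree of $\sigma$ of least height. Consider each node $v$ with more than two children and each state $q$. If $q\xrightarrow{v|g}q$, append $g$ as a column, extended by zero outside the node.
\end{enumerate}
{\bf Output:} the noise \eqref{eq:noise}, with the bounds $\Delta_1,\Delta_2$ of Appendix~\ref{app:upper}.

\medskip
For a time-invariant system of type I there is a simpler design. It suffices to add a random periodic signal and white noise, with period and variances independent of $T$ (Appendix~\ref{app:upper}).

\begin{proposition}\label{prop:dec}
There is an algorithm that, given rational matrices $A_a,E_a$, determines the type and constructs the automaton for types I--III.
\end{proposition}
We make no claim about the running time of this algorithm.

\section{Differentially Private Control Systems}\label{sec:control}
\subsection{Cloud-based Control}
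Consider the plant $x(t+1)=Ax(t)+Bu(t)$, $y(t)=Cx(t)$. A \emph{scheme} consists of a causal randomized encoder at the plant, which sends messages to the cloud, and a causal controller in the cloud, which returns $u(t)$. An eavesdropper sees the transcript of messages and inputs. The forced response is then known, and the secret is the free response $(A^tx(0))_{0\le t<T}$. The scheme is \emph{private} if the map from the free response to the transcript satisfies Definition~\ref{def:dp}. For $T>2n$, let
\[
\mathcal J_T=\inf_{\text{private schemes}}\ \sup_{x(0)}\ \max_{2n\le t<T}\big(\EE\|x(t)\|_2^2\big)^{1/2}.
\]
Without privacy, dead-beat control makes this cost zero for a controllable and observable plant.

\begin{theorem}\label{thm:control}
Let $A$ be nonsingular, $(A,B)$ controllable and $(A,C)$ observable. Then $\mathcal J_T=\Theta(\mu\kappa_T)$. In particular, $\mathcal J_T$ is bounded if and only if $A^k=I$ for some $k\ge1$. Otherwise $\mathcal J_T=\Omega(\mu T)$, and the growth is at least exponential if $A$ has an eigenvalue off the unit circle.
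\end{theorem}

\subsection{Comparison with the Earlier Calibration}
The proof of \cite[Theorem 3]{RWYS} considers the $T$ free sets that consist of a whole state vector $x(t)$. For $n\ge2$ there are in general other free sets, which combine entries from different times. That theorem therefore establishes privacy for a narrower adjacency than Definition~\ref{def:dp}.

The difference matters. For an irrational rotation with $B=C=I$, the covariance condition in that theorem is met by noise of size independent of $T$. By Theorem~\ref{thm:control}, no private scheme has bounded cost for this plant. Scalar plants are unaffected, and so are the consensus results of \cite{RWYS}.

\medskip
\noindent{\bf Example 2.} Take a vehicle with position $p$, velocity $v$ and sampling period $h\le1$, so that $p(t+1)=p(t)+hv(t)$ in free motion. Up to scale, the elementary trajectories are $(p,v)=(1,0)$ and $(p,v)=((t-s)h,1)$ for $0\le s<T$. Hence $\kappa_T=T-1$ once $T-1\ge1/h$, and $\mathcal J_T=\Theta(\mu T)$. If the velocity is public, the model reduces to the scalar case $A=1$ simulated in \cite{RWYS}, and the cost is bounded. \hfill$\square$

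\section{Differentially Private Average Consensus}\label{sec:cons}
Consider $n$ agents with
\[
x(t+1)=x(t)+u(t)+Ew(t),\qquad u(t)=-Ly(t),\qquad y(t)=x(t)+\gamma_x(t).
\]
Here $L$ is a symmetric graph Laplacian with eigenvalues in $[0,2)$, and the messages $y(t)$ are public. Each column of $E$ is either a \emph{local input} $\mathbf e_i$ or a \emph{transfer} $\mathbf e_i-\mathbf e_j$ with $i\ne j$. As in Section~\ref{sec:control}, the secret is the trajectory $z$ with the response to $u$ removed. The case $m=0$ is the algorithm of \cite{RWYS}.

\begin{theorem}\label{thm:cons}
The system $(A,E)=(I,E)$ has type I if $m=0$, type II if it has a local input but no transfer, and type III if it has a transfer. If $\gamma_x$ is the state part of the noise from Algorithm 1, then the messages are $(\epsilon,\delta)$-differentially private. At every time $t<T$, the state is within root-mean-square distance $O(\cE_T)$ of the noise-free run.
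\end{theorem}
For $\delta>0$, a single private transfer link thus raises the optimal error of publishing the trajectory from at most logarithmic order to order $\sqrt T$.

\section{Conclusions}\label{sec:conc}
Under manifold adjacency and for $\delta>0$, the optimal error of releasing a linear trajectory has only three sublinear growth rates, and structured noise attains each of them. Sublinear error requires a finite monoid of perturbation relations, a condition met by the storage networks of Section~\ref{sec:cons} but not by generic plants. For generic plants, long-horizon guarantees of useful accuracy require a weaker adjacency. It remains open to find the exact order for type IV systems with private inputs, and to treat schedules that are revealed online.

\appendix
\section*{Appendix}
\section{Technical Lemmas}
\noindent{\bf Proof of Lemma~\ref{lem:adj}.} Let $F$ be free and $i\in F$. The vectors of $W$ that vanish on $F\setminus\{i\}$ form a line. A nonzero adjacent difference is therefore elementary, and it has a nonzero entry of modulus at most $\mu$. Conversely, let $g\in\cG(W)$ and $|g_i|=1$. The zero coordinates of $g$ cut $W$ down to a line, so they include $\dim W-1$ independent functionals on $W$. These and $i$ form a free set. \hfill$\square$

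\medskip
A \emph{minor} of $W$ is a space $W'=\{z_J:\ z\in W,\ z_P=0\}$, for sets $J,P$ of coordinates.

\begin{lemma}\label{lem:minor}
Every elementary vector $g'$ of a minor $W'$ is the restriction of an elementary vector of $W$. Hence $\kappa(W')\le\kappa(W)$.
\end{lemma}
\noindent{\bf Proof.} This is standard \cite{ENV}. Choose $z\in W$ of minimal support subject to $z_P=0$ and $z_J=g'$. Suppose that a nonzero $y\in W$ has strictly smaller support. Then $y_J$ is a multiple of $g'$, and minimality forces $y_J=0$. Subtracting a suitable multiple of $y$ from $z$ now reduces its support, a contradiction. \hfill$\square$

\begin{lemma}\label{lem:orbit}
Let $\Phi$ be an automorphism of a nonzero subspace $U\subseteq\R^n$, and let
\[
O_k=\{(y,\Phi y,\dots,\Phi^{k-1}y):\ y\in U\}\subseteq\R^{nk}.
\]
Then $\kappa(O_k)=\Omega(\max\{\|\Phi^{k-1}\|,\|\Phi^{1-k}\|\})$. If $\Phi$ has infinite order, then $\kappa(O_k)=\Omega(k)$.
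\end{lemma}
\noindent{\bf Proof.} Choose a free set of $U$ and the basis $y^1,y^2,\dots$ of $U$ dual to it. The same set in the first block is free for $O_k$. The orbit of $y^j$ is thus elementary and has an entry equal to one, so $\|\Phi^{k-1}y^j\|_\infty\le\kappa(O_k)$. Using the last block instead bounds $\Phi^{1-k}$.

Now let $\Phi$ have infinite order. Let $f_i$ be the nonzero coordinate functionals on $U$, which span its dual. Suppose first that, for each $i$, two of the functionals $f_i\Phi^j$, $j\ge0$, are proportional. Then $f_i\Phi^\ell=\lambda_if_i$ for a common $\ell\ge1$ and real $\lambda_i\ne0$. Since $\Phi^{2\ell}\ne I$, some $|\lambda_i|\ne1$. The first claim then gives exponential growth.

Otherwise, for some $i$, the functionals $f_i\Phi^j$ with $0\le j<k$ are pairwise non-proportional for every $k$. The restriction $V$ of $O_k$ to these coordinates is the row space of a full-row-rank matrix with at most $n$ rows and $k$ non-collinear columns. By \cite[Theorem 1.1]{DEPRS}, a real matrix $D$ with $r\ge4$ rows and non-collinear columns has at most $\pi r^4\kappa(\ker D)$ columns. We apply this, for $k>n$, to the direct sum of our matrix with $I_4$, and use $\kappa(V^\perp)=\kappa(V)$ \cite{ENV}. This gives $k\le\pi(n+4)^4\kappa(V)$, and $\kappa(V)\le\kappa(O_k)$ by Lemma~\ref{lem:minor}. \hfill$\square$

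\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}
\subsection{Products of Linear Relations}
For a relation $\rho$, let $\dom\rho$ and $\im\rho$ be its two projections. Put
\[
\ker\rho=\{x:(x,0)\in\rho\},\qquad \mul\rho=\{y:(0,y)\in\rho\},\qquad X_\rho=\im\rho/\mul\rho.
\]
The relation induces an isomorphism $\bar\rho:\dom\rho/\ker\rho\to X_\rho$, and it is determined by the four subspaces and $\bar\rho$. Let $\rank\rho=\dim X_\rho$. For a product,
\[
\dom\rho\tau\subseteq\dom\rho,\quad \ker\rho\tau\supseteq\ker\rho,\quad \im\rho\tau\subseteq\im\tau,\quad \mul\rho\tau\supseteq\mul\tau.
\]
Hence $\rank\rho\tau\le\min\{\rank\rho,\rank\tau\}$.

Fix $r$, and write $\rho\to\tau$ if $\rho$, $\tau$ and $\rho\tau$ all have rank $r$. The four inclusions are then equalities. The isomorphism $\varphi_{\rho,\tau}=\overline{\rho\tau}\circ\bar\rho^{-1}:X_\rho\to X_\tau$ satisfies
\begin{equation}\label{eq:link}
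\varphi_{\rho,\tau}[y]=[y']\qquad\text{whenever }y\in\im\rho\text{ and }(y,y')\in\tau.
\end{equation}
The spaces $\im\rho\tau$ and $\mul\rho\tau$ are the images under $\tau$ of $\im\rho$ and $\mul\rho$. By induction, the product along any walk $\tau_1\to\dots\to\tau_k$ therefore has the same $\im$ and $\mul$ as $\tau_k$. It thus has rank $r$, and the same $\dom$ and $\ker$ as $\tau_1$. By \eqref{eq:link},
\begin{equation}\label{eq:walk}
\overline{\tau_1\cdots\tau_k}=\big(\varphi_{\tau_{k-1},\tau_k}\circ\dots\circ\varphi_{\tau_1,\tau_2}\big)\circ\bar\tau_1.
\end{equation}
We call the map in parentheses the \emph{label} of the walk. The product is determined by $\tau_1$, $\tau_k$ and the label.

\begin{lemma}\label{lem:burnside}
If every element of $\cS$ has finitely many distinct powers, then $\cS$ is finite.
\end{lemma}
\noindent{\bf Proof.} We use downward induction on the rank, as for matrices \cite{MZ}. Suppose that finitely many elements have rank above $r$, which is trivially true for $r=n$. Let $\mathcal H$ consist of these elements and the identity. Let $\mathcal T$ be the finite set of rank-$r$ elements of the form $\chi\rho_{a,P}$ with $\chi\in\mathcal H$.

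Every consecutive subproduct of a rank-$r$ product of generators has rank at least $r$. Cutting greedily from the left, we can write the product as $\tau_1\cdots\tau_k\chi$, where $\chi\in\mathcal H$ and $\tau_1\to\dots\to\tau_k$ is a walk in $\mathcal T$. It remains to show that walks in the finite digraph $\mathcal T$ have finitely many labels.

Let $\psi$ be the label of a closed walk $\tau\to\tau_2\to\dots\to\tau_k\to\tau$, and put $\omega=\tau_2\cdots\tau_k\tau$. By \eqref{eq:walk}, $\overline{\tau\omega^j}=\psi^j\circ\bar\tau$. Since $\omega$ has finitely many powers, $\psi$ has finite order. The labels of closed walks at $\tau$ thus form a torsion subgroup of $\mathrm{GL}(X_\tau)$.

This group is finitely generated. Indeed, for each vertex $\nu$ in the strong component of $\tau$, fix walks $a_\nu$ from $\tau$ to $\nu$ and $b_\nu$ from $\nu$ to $\tau$. The group is generated by the labels of the walks $a_\nu b_\nu$ and $a_\nu(\nu\to\nu')b_{\nu'}$. By Schur's theorem \cite[\S36]{CR}, a finitely generated torsion group of complex matrices is finite.

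It follows that walks inside one strong component have finitely many labels, since each can be closed up by fixed walks. A general walk never returns to a component it has left. Hence there are finitely many labels in all. \hfill$\square$

\subsection{Proof of Part (i)}
By Lemma~\ref{lem:burnside}, some $\rho\in\cS$ has pairwise distinct powers. Their ranks stabilize, so after replacing $\rho$ by a power we have $\rho\to\rho$. By \eqref{eq:walk}, $\Phi=\varphi_{\rho,\rho}$ has infinite order.

Put $Y=\dom\rho\cap\im\rho$. The quotient map $Y\to X_\rho$ is onto, because each $x\in\dom\rho=\dom\rho^2$ is related to some $y\in Y$. Let $Y_0$ be its kernel. Choose a set $J$ of coordinates such that $Y_0\to\R^J$ is bijective. Then $U=\{y\in Y:y_J=0\}$ is a complement of $Y_0$ in $Y$. We identify $U$ with $X_\rho$ and regard $\Phi$ as an automorphism of $U$. For $y,y'\in U$,
\begin{equation}\label{eq:auto}
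(y,y')\in\rho\iff y'=\Phi y.
\end{equation}
The forward implication is \eqref{eq:link}. For the converse, pick $y''$ with $(y,y'')\in\rho$. Then $\Phi y-y''\in\mul\rho$ by \eqref{eq:link}, so $(y,\Phi y)\in\rho$.

Write $\rho$ as a product of $\ell$ generators, and repeat their modes periodically. Let $k=\lfloor T/\ell\rfloor-1$, with $T$ large. Impose the zero sets of the generators during the first $k+1$ periods, and impose $x(j\ell)_J=0$ for $1\le j\le k$. Then restrict to $x(\ell),\dots,x(k\ell)$.

These states lie in $U$, and by \eqref{eq:auto} they form an orbit of $\Phi$. Every orbit arises, by \eqref{eq:auto} and because points of $Y$ have predecessors and successors under $\rho$. Thus $O_k$ is a minor of $W_\sigma$. Lemmas~\ref{lem:minor} and~\ref{lem:orbit} give $\kappa(W_\sigma)=\Omega(T)$.

\subsection{Proof of Part (ii)}
For a block word $g$, let $P_t$ be the zero set of $g(t)$. Let $\rho_{s,t}\in\cS$ be the product of the $\rho_{\sigma(j),P_j}$ over $s\le j<t$. Let $W(g)$ be the space of trajectories that vanish wherever $g$ does. For $s<t$, the restriction of $W(g)$ to the blocks $s$ and $t$ is defined by
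\begin{gather*}
x(s)\in\im\rho_{0,s},\qquad z(s)_{P_s}=0,\qquad (M_{\sigma(s)}z(s),\,x(t))\in\rho_{s+1,t},\\
z(t)_{P_t}=0,\qquad M_{\sigma(t)}z(t)\in\dom\rho_{t+1,T}.
\end{gather*}
As $\cS$ is finite, these conditions define only finitely many subspaces of $\R^{2d}$. If $g$ is elementary, the subspace is spanned by $(g(s),g(t))$. So the ratios of nonzero entries of elementary vectors lie in a fixed finite set (for $T=1$ the elementary vectors have a single nonzero entry). Every $g\in\cG(W_\sigma)$ has an entry $\pm1$, which gives the finite alphabet $\mathcal A$.

A word over $\mathbb M\times\mathcal A$ belongs to the language exactly when $g$ obeys the dynamics, its smallest nonzero modulus is one, and $\dim W(g)=1$. A finite automaton can check the first two conditions. For the third, put $\mathcal F_t=\im\rho_{0,t}$. Let $k_t$ be the dimension of the space of trajectories of length $t$ that have the prescribed zeros and whose next state is zero. Start from $\mathcal F_0=\R^n$ and $k_0=0$, and let $Z_t=\{z=(x,w):x\in\mathcal F_t,\ z_{P_t}=0\}$. The rank--nullity theorem gives
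\[
\mathcal F_{t+1}=M_{\sigma(t)}Z_t,\qquad k_{t+1}=k_t+\dim(Z_t\cap\ker M_{\sigma(t)}),\qquad \dim W(g)=k_T+\dim\mathcal F_T.
\]
The spaces $\mathcal F_t$ range over a finite set, and $k_t$ is nondecreasing. It therefore suffices to store $\mathcal F_t$ and $\min\{k_t,2\}$. \hfill$\square$

\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:lap}}
\subsection{Upper Bounds}\label{app:upper}
For types I--III, all outputs have entries bounded by $\bar\kappa=\sup_T\kappa_T<\infty$. We estimate the quantities in \eqref{eq:noise}.

\medskip\noindent\emph{Type III.} With $\Lambda=I$ we may take $\Delta_2=\bar\kappa\sqrt{dT}$ and $\Delta_1=\bar\kappa dT$.

\medskip\noindent\emph{Type II.} If $q,q'$ lie in one strong component, then for each $v$ there is at most one $g$ with $q\xrightarrow{v|g}q'$. Otherwise a return path from $q'$ to $q$ would produce \eqref{eq:P1}. So each dyadic interval contributes at most $|Q|^2$ columns, and $\|\Lambda\|_{2\to\infty}=O(\sqrt{\log T})$.

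An accepting path changes component fewer than $|Q|$ times. We express the blocks at those steps by unit vectors. The other times form at most $|Q|$ intervals, each a disjoint union of $O(\log T)$ dyadic intervals. On each dyadic interval the output is a column of $\Lambda$. Thus $g=\Lambda h$, where $h$ has $O(\log T)$ nonzero entries, all bounded. Hence $\Delta_2=O(\sqrt{\log T})$ and $\Delta_1=O(\log T)$.

\medskip\noindent\emph{Type I.} Since \eqref{eq:P1} does not occur, each node of the tree contributes at most $|Q|$ columns. The height is bounded, so $\|\Lambda\|_{2\to\infty}=O(1)$. Define $c_0=d\bar\kappa$ and $c_{j+1}=1+2|Q|c_j$. We claim that the output of any path that reads a node of height at most $j$, extended by zero, equals $\Lambda h$ with $\|h\|_1\le c_j$. This gives $\Delta_1,\Delta_2=O(1)$.

The claim holds for leaves, and the induction step is immediate for nodes with two children. Let $v=v_1\cdots v_k$ with $k>2$, where all $R(v_i)$ equal one idempotent $R$. If $(q,q)\in R$, let $g_{q,i}$ be the unique output of a loop at $q$ that reads $v_i$. The concatenation $g_q=g_{q,1}\cdots g_{q,k}$ is a column of $\Lambda$.

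Take a path that reads $v$, with output $g$ and with states $q_0,\dots,q_k$ at the boundaries of the factors. Suppose a state $q$ is repeated in this list. Then $(q,q)\in R$ by idempotence. Between the first and last occurrences of $q$, the output $g$ agrees with $g_q$, because \eqref{eq:P1} does not occur. If $q$ and $q'$ are both repeated, then $(q,q')\in R$ or $(q',q)\in R$. Since \eqref{eq:P2} does not occur, $g_{q,i}=g_{q',i}$ for every $i$. So all repeated states give the same vector $g_*$. Put $g_*=0$ if no state is repeated.

If a factor $v_i$ does not lie between two occurrences of one state, then $q_{i-1}$ is a last occurrence. There are at most $|Q|$ such factors, and $g-g_*$ vanishes on all others. On each exceptional factor, $g-g_*$ is an output or a difference of two outputs. The bound $1+2|Q|c_j$ follows.

\medskip
If there is a single mode $a$, choose $p$ with $R(a^p)$ idempotent and apply the same argument to factors of length $p$. Every $g\in\cG(W_\sigma)$ then differs from a bounded $p$-periodic sequence at no more than $(|Q|+1)p$ times. This justifies the periodic-plus-white design of Section~\ref{sec:design}.

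\subsection{Reduction to Additive Noise}
\begin{lemma}[cf.\ \cite{BDKT,ENU}]\label{lem:add}
Suppose a private mechanism over $W$ has error $\nu<\infty$. Then there is a random vector $Z$ such that $z\mapsto z+Z$ is private with the same parameters and $\EE Z_j^2\le\nu^2$ for all $j$. Moreover,
\[
\EE ZZ^\top\succeq c_*^2\mu^2\,gg^\top\quad\text{for all }g\in\cG(W),\qquad c_*^2=\frac{1-\delta}{4(1+e^\epsilon)}.
\]
\end{lemma}
\noindent{\bf Proof.} Let $\zeta_r$ be uniform on the ball of radius $r$ in $W$, and put $Z_r=\mathscr M(\zeta_r)-\zeta_r$. Let $y$ be an adjacent difference and $f$ a continuous function with values in $[0,1]$. Comparing the inputs $\zeta_r$ and $\zeta_r-y$ gives
\[
\EE f(Z_r+y)\le e^\epsilon\,\EE f\big(\mathscr M(\zeta_r-y)-(\zeta_r-y)\big)+\delta=e^\epsilon\,\EE f(Z_r)+\delta+o(1).
\]
The last step holds because the total variation distance between $\zeta_r-y$ and $\zeta_r$ tends to zero as $r\to\infty$. The $Z_r$ have bounded second moments, so a subsequence converges weakly to some $Z$ with $\EE Z_j^2\le\nu^2$. The inequality passes to the limit, and then to Borel sets by regularity.

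Now fix a vector $\theta$ with $b=\mu|\theta^\top g|>0$, and let $p=\PP(|\theta^\top Z|\ge b/2)$. The event $|\theta^\top(Z+\mu g)|\ge b/2$ has probability at least $1-p$, so $1-p\le e^\epsilon p+\delta$. Hence $\EE(\theta^\top Z)^2\ge pb^2/4\ge c_*^2b^2$. \hfill$\square$

\medskip
Taking diagonal entries gives
\begin{equation}\label{eq:kappa}
\cE(\sigma)\ge c_*\mu\,\kappa(W_\sigma).
\end{equation}
With Theorem~\ref{thm:rigid}(i), this proves the lower bounds for types I and IV.

If $\sigma$ is a prefix of $\sigma'$, then $W_\sigma$ is a restriction of $W_{\sigma'}$. By Lemmas~\ref{lem:adj} and~\ref{lem:minor}, adjacent differences extend from $W_\sigma$ to $W_{\sigma'}$. Restricting the additive noise shows $\cE(\sigma)\le\cE(\sigma')$. Thus $\cE_T$ is nondecreasing.

\subsection{Lower Bounds for Types II and III}
Fix reals $\alpha\ne\beta$ and $K$ coordinates, indexed by $0\le l<K$. We say that $\cG(W_\sigma)$ contains a \emph{cube} of size $K$ if its restrictions to these coordinates include all of $\{\alpha,\beta\}^K$. It contains a \emph{staircase} of size $K$ if they include, for each $0\le s<K$, the vector $g^s$ that equals $\alpha$ for $l<s$ and $\beta$ for $l\ge s$.

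Under \eqref{eq:P1}, repeat the loop $K$ times, choosing $g$ or $g'$ each time, and complete to an accepting path by a fixed prefix and suffix. Select in each repetition one fixed entry where $g$ and $g'$ differ. This gives a cube.

Under \eqref{eq:P2}, read $v$ a total of $2K$ times. Loop $2s$ times at $q$, move to $q'$, and loop there for the remaining repetitions. Number the repetitions from zero, and select such an entry in each repetition $2l+1$. This gives a staircase.

In both cases the horizon is $O(K)$, and $\alpha,\beta$ do not depend on $K$. As $\cE_T$ is nondecreasing, it suffices to prove the bounds in terms of $K$, with $K$ a power of two. Let $Z$ and $\nu$ be as in Lemma~\ref{lem:add}, with $Z$ restricted to the selected coordinates.

\medskip\noindent\emph{The case $\delta>0$.} Put $\Sigma=\EE ZZ^\top$. By Lemma~\ref{lem:add}, each restricted vector of $\cG(W_\sigma)$ equals $\Sigma^{1/2}h$ with $\|h\|_2\le1/(c_*\mu)$. Let $G$ be a $K\times K$ matrix whose columns are such vectors. Since $\|\Sigma^{1/2}\|_F\le\nu\sqrt K$, every matrix $\Gamma$ satisfies
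\begin{equation}\label{eq:dual}
|\langle G,\Gamma\rangle|\le K\|\Gamma\|_{\rm op}\,\nu/(c_*\mu).
\end{equation}

For a staircase, let $G$ have columns $g^s$. Take $\Gamma_{ls}=1/(l-s)$ off the diagonal and zero on it. Hilbert's inequality gives $\|\Gamma\|_{\rm op}\le\pi$. Since $\Gamma$ is antisymmetric,
\[
|\langle G,\Gamma\rangle|=|\beta-\alpha|\sum_{j=1}^{K-1}\frac{K-j}{j}\ge|\beta-\alpha|\,K(\ln K-1).
\]
Hence $\nu=\Omega(\mu\log K)$.

For a cube, let $\Gamma$ be a Hadamard matrix, and choose $G^+,G^-$ with entries in $\{\alpha,\beta\}$ such that $G^+-G^-=(\beta-\alpha)\Gamma$. Applying \eqref{eq:dual} to both gives $|\beta-\alpha|K^2\le2K^{3/2}\nu/(c_*\mu)$. Hence $\nu=\Omega(\mu\sqrt K)$.

\medskip\noindent\emph{The case $\delta=0$.} For an integer $k\ge1$ and $g\in\cG(W_\sigma)$, applying the privacy inequality $k$ times gives
\begin{equation}\label{eq:group}
\PP(Z+k\mu g\in S)\le e^{k\epsilon}\,\PP(Z\in S).
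\end{equation}
Put $b=k\mu|\beta-\alpha|$.

For a cube, take the least $k$ with $b\ge6\nu$. Let $g$ be uniform on $\{\alpha,\beta\}^K$ and independent of $Z$. Round each entry of $Z+k\mu g$ to the nearer of $k\mu\alpha$ and $k\mu\beta$. Each entry is wrong with probability at most $1/9$. So at most $K/4$ entries are wrong with probability at least $1/2$. If $Z$ is rounded instead, this event has probability at most $e^{-K/8}$ by Hoeffding's inequality. Averaging \eqref{eq:group} over $g$ gives $k\epsilon\ge K/8-\ln2$. Hence $\nu=\Omega(\mu K)$.

For a staircase the bound is that of continual counting \cite{HL}. We give a packing argument on the dyadic tree, in the spirit of \cite{BDL}. Let $K=2^{H+1}$, and take the least $k$ with $b\ge32\nu/\sqrt H$. For a dyadic interval $I$, let $D_I(y)$ be the mean of $y$ on the right half of $I$ minus its mean on the left half. Let $I_h(s)$ be the dyadic interval of length $2^h$ that contains $s$, and let $I'_h(s)$ be its sibling. With $\phi(t)=\min\{|t|/b,1\}$, define
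\[
\Psi(y,s)=\sum_{h=1}^H\big[\phi(D_{I_h(s)}(y))-\phi(D_{I'_h(s)}(y))\big].
\]
Let $s$ be uniform and independent of $Z$. For fixed $y$, reveal the intervals containing $s$ from the largest to the smallest. The terms are then martingale differences bounded by one. Azuma's inequality gives
\[
\PP(\Psi(Z,s)\ge H/4)\le e^{-H/32}.
\]

Now take $y=k\mu g^s$. The sibling terms vanish. If $s$ has position $j\in\{0,\dots,2^h-1\}$ in $I_h(s)$, the $h$-th term is $\min\{j,2^h-j\}/2^{h-1}$, which has mean $1/2$. Thus $\EE\Psi(k\mu g^s,s)=H/2$.

Parseval's identity for the Haar basis gives $\EE\sum_hD_{I_h(s)}(Z)^2\le4\nu^2$, and the same holds for the siblings. By the Cauchy--Schwarz inequality, adding $Z$ changes the mean of $\Psi$ by at most $4\nu\sqrt H/b\le H/8$. Since $\Psi\le H$, we obtain
\[
\PP(\Psi(Z+k\mu g^s,s)\ge H/4)\ge1/8.
\]
Averaging \eqref{eq:group} over $s$ gives $k\epsilon\ge H/32-\ln8$. Hence $\nu=\Omega(\mu H^{3/2})$. \hfill$\square$

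\section{Proofs of Propositions \ref{prop:IV} and \ref{prop:dec}}
\noindent{\bf Proposition~\ref{prop:IV}.} (i) The lower bound is \eqref{eq:kappa}. The space $W_\sigma$ has dimension $n$ and is spanned by $\cG(W_\sigma)$. Let the columns of $\Lambda$ be $n$ members of $\cG(W_\sigma)$ that span the largest volume. By Cramer's rule, each $g\in\cG(W_\sigma)$ equals $\Lambda h$ with $\|h\|_\infty\le1$. Also $\|\Lambda\|_{2\to\infty}\le\sqrt n\,\kappa_T$. Now apply \eqref{eq:noise}.

(ii) Use the constant schedule $a$, impose $w=0$, and restrict to $x(n),\dots,x(T-1)$. This minor is $O_{T-n}$ for $U=\im A_a^n$ and $\Phi=A_a|_U$. The map $\Phi$ is invertible and has $\lambda$ as an eigenvalue. Apply Lemmas~\ref{lem:minor} and~\ref{lem:orbit}, and \eqref{eq:kappa}.

(iii) The trajectory space has dimension two, so a nonzero trajectory is elementary exactly when it has a zero entry. If the zero is at time $s$, then up to a common scale the entries at time $t$ have moduli $|\sin(\pi\xi(t-s)/2)|$ and $|\cos(\pi\xi(t-s)/2)|$. Therefore
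\[
\kappa_T=1\Big/\sin\Big(\frac\pi2\min_{1\le k<T}\operatorname{dist}(k\xi,\mathbb Z)\Big),
\]
and (i) applies. The upper growth exponent is the irrationality exponent of $\xi$ minus one. Irrationality exponents take every value in $[2,\infty]$ \cite{Bug}. \hfill$\square$

\medskip
\noindent{\bf Proposition~\ref{prop:dec}.} Enumerate $\cS$ by rational linear algebra. For each element $\rho$, find a power $\tau$ with $\rank\tau^2=\rank\tau$. By \eqref{eq:walk}, $\rho$ has finitely many powers exactly when the rational matrix $\varphi_{\tau,\tau}$ has finite order. This can be read from its minimal polynomial. By Lemma~\ref{lem:burnside}, either the enumeration closes or an element with infinitely many powers is found.

In the first case, Appendix~\ref{app:rigid} constructs the alphabet and the automaton. Patterns \eqref{eq:P1} and \eqref{eq:P2} are reachability questions for two or three copies of the automaton that read the same mode word, with one bit recording whether the outputs have differed. \hfill$\square$

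\section{Proofs of Theorems \ref{thm:control} and \ref{thm:cons}}
\noindent{\bf Theorem~\ref{thm:control}.} Consider a private scheme of cost $\mathcal J$. The vector $\hat z(t)=A^tx(0)-x(t)$ is minus the forced response, so it is a function of the transcript. For $t\ge2n$ it estimates $A^tx(0)$ with error at most $\mathcal J$. For $t<2n$, use $A^{t-2n}\hat z(2n)$ as the estimate. This gives a private release of the free response with error $O(\mathcal J)$. By \eqref{eq:kappa}, $\mathcal J=\Omega(\mu\kappa_T)$.

Conversely, the noise of Proposition~\ref{prop:IV}(i) has the form $\gamma(t)=A^t\gamma(0)$. Let the encoder send $y(t)+C\gamma(t)$. This is the output of a virtual plant with initial state $x(0)+\gamma(0)$ and the same inputs. The cloud identifies the virtual state in $n$ steps, steers it to zero in $n$ further steps, and then applies $u=0$. The transcript is a function of $x(0)+\gamma(0)$, so it is private. For $t\ge2n$ we have $x(t)=-\gamma(t)$, which gives cost $O(\mu\kappa_T)$.

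If $A^k=I$, extending the horizon beyond $k$ only repeats coordinates, so $\kappa_T$ is bounded. Otherwise Lemma~\ref{lem:orbit} with $\Phi=A$ gives the stated growth. \hfill$\square$

\medskip
\noindent{\bf Theorem~\ref{thm:cons}.} Let $T\ge2$. Form a graph with a ground vertex and vertices $(i,t)$ for $0\le t\le T-2$. Regard $x_i(t)$ as a flow from $(i,t-1)$ to $(i,t)$. Regard a local input as a flow from the ground to $(i,t)$, and a transfer as a flow from $(j,t)$ to $(i,t)$. Missing endpoints are replaced by the ground. The trajectories are exactly the circulations of this graph. So $\cG$ consists of its signed simple cycles, and $\kappa_T=1$. Theorem~\ref{thm:rigid} excludes type IV.

We identify the type from the rates for $\delta>0$. If $m=0$, the error is bounded by Proposition~\ref{prop:IV}(i), so the type is I.

Suppose there are local inputs only. Every cycle then leaves the ground, follows one agent over a possibly empty time interval, and returns. There are $O(T^2)$ cycles, which excludes \eqref{eq:P1}. The cycles with $x_i(t)=1$ exactly for $t\ge s$ form a staircase of size $T$, so the error is unbounded. The type is II.

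Suppose there is a transfer between $i$ and $j$. Every sequence $x(t)\in\{\mathbf e_i,\mathbf e_j\}$ is then the state part of a simple cycle. These cycles form a cube of size $T$, so the error is $\Omega(\mu\sqrt T)$. The type is III.

Finally, $y(t)$ is the state part of $z(t)+\gamma(t)$ plus $\sum_{s<t}u(s)$. The messages are therefore a function of $z+\gamma$, and they are private. The deviation from the noise-free run at time $t$ is
\[
-\sum_{j=0}^{t-1}(I-L)^jL\,\gamma_x(t-1-j).
\]
Since $\sum_{j\ge0}\|(I-L)^jL\|<\infty$, Minkowski's inequality bounds its root-mean-square norm by $O(\cE_T)$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{BDL} K. Bairaktari, M. E. Dahl and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
\bibitem{BW} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. \emph{ICML}, 2018.
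\bibitem{BDKT} A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. \emph{STOC}, 2012.
\bibitem{Bug} Y. Bugeaud. \emph{Approximation by Algebraic Numbers}. Cambridge University Press, 2004.
\bibitem{CSS} T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.} 14, 2011.
\bibitem{CA} Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468.
\bibitem{CR} C. W. Curtis and I. Reiner. \emph{Representation Theory of Finite Groups and Associative Algebras}. Interscience, 1962.
\bibitem{DEPRS} D. Dadush, F. Eisenbrand, R. Pinchasi, T. Rothvoss and N. Singer. Excluding a line minor via design matrices and column number bounds for the circuit imbalance measure. arXiv:2510.20301, 2025.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
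\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem{ENU} A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.
\bibitem{ENV} F. Ekbatani, B. Natura and L. A. V\'egh. Circuit imbalance measures and linear programming. \emph{Surveys in Combinatorics}, 2022. arXiv:2108.03616.
\bibitem{HL} C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
\bibitem{HMD} X. He, A. Machanavajjhala and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. \emph{SIGMOD}, 2014.
\bibitem{LP} J. Le Ny and G. J. Pappas. Differentially private filtering. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{MS} A. Mandel and I. Simon. On finite semigroups of matrices. \emph{Theoret. Comput. Sci.} 5, 1977.
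\bibitem{MZ} R. McNaughton and Y. Zalcstein. The Burnside problem for semigroups. \emph{J. Algebra} 34, 1975.
\bibitem{RWYS} Z. Ren, L. Wang, D. Yuan and G. Shi. Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems. arXiv:2601.14725, 2026.
\bibitem{Simon} I. Simon. Factorization forests of finite height. \emph{Theoret. Comput. Sci.} 72, 1990.
\bibitem{WHMD} Y. Wang, Z. Huang, S. Mitra and G. E. Dullerud. Differential privacy in linear distributed control systems: Entropy minimizing mechanisms and performance tradeoffs. \emph{IEEE Trans. Control Netw. Syst.} 4, 2017.
\bibitem{WS} A. Weber and H. Seidl. On the degree of ambiguity of finite automata. \emph{Theoret. Comput. Sci.} 88, 1991.
\end{thebibliography}
\end{document}
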